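# A sharp criterion for finite barrier parameters in infinite-dimensional semidefinite optimization with a convex trace constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine, up to absolute constants, the optimal self-concordant barrier parameter of the domain $\{X:\operatorname{tr}\psi(X)\le1\}$. Here $X$ is a symmetric matrix of any order or a self-adjoint Hilbert–Schmidt operator, and $\psi$ is any closed, convex, coercive, nonnegative function that vanishes at the origin and is finite near it. For these domains, this answers a question of Gafour and Alzalg on finite barrier parameters in infinite dimensions. The answer has a critical exponent: for $p>2$, the operator domain $\|X\|_2^2+\|X\|_p^p\le1$ has a finite parameter if and only if $p\ge8/3$. Level sets of the regularized determinant have finite parameters. We also show that, on a product of $s$ copies of one domain, coupling the scenarios in the barrier saves at most a constant factor.

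**Keywords** Semidefinite programming · Infinite-dimensional optimization · Self-concordant barriers · Lagrangian dual · Lower bounds

**Mathematics Subject Classification** 90C22 · 90C25 · 90C48 · 90C51 · 90C15

## 1 Introduction

We consider stochastic programs whose decision in each of $s$ scenarios belongs to the set

$$K_k(\psi):=\{X\in\mathbb S^k:\ \operatorname{tr}\psi(X)\le1\},\qquad 1\le k\le\infty. \tag{1}$$

Here $\mathbb S^k$ is the space of real symmetric matrices of order $k$, $\mathbb S^\infty$ is the space of self-adjoint Hilbert–Schmidt operators on $\ell_2$, and $\psi$ is convex. Letting $\psi=+\infty$ on $(-\infty,-1)$ imposes the semidefinite constraint $I+X\succeq0$. Once the nonanticipativity constraints are relaxed, a barrier method needs a barrier for the product $K_k(\psi)^s$.

Building on Zhao [1], Gafour and Alzalg [2] gave a barrier Lagrangian dual method for multi-stage stochastic semidefinite programs. Their iteration bounds are governed by the parameter $sk$ of the logarithmic determinant. They ask whether worthwhile infinite-dimensional operator domains have a finite barrier parameter, and they suggest regularized determinants as a tool. The whole positive cone has no finite parameter, because its sections include orthants of every dimension.

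We settle the question for the domains (1), under the hypotheses on $\psi$ listed in the abstract. We define a scalar modulus $\kappa(t)\in[0,1]$ that measures how far $\psi$ is from a parabola below the level $t$. We prove that the optimal parameter of $K_k(\psi)^s$ is of order

$$s\Big(1+\sup_{m\le k}m\,\kappa(1/m)^3\Big).$$

In words, $m$ eigenvalues can sit at the level $1/m$ together, and each costs the cube of the local distortion. For $\psi(u)=u^2+|u|^p$ with $2<p<8/3$, the order is $sk^{(8-3p)/2}$. For $p\ge8/3$ it is $s$, even when $k=\infty$, although $\psi'''$ is unbounded for $p<3$.

Interior-point theory in Hilbert space goes back to [3, 4], and the cones in [5] have finite rank. Barriers for trace functions with operator monotone derivatives, and for related functions, appear in [6–8]; their parameters grow linearly with $k$. The general barriers in [9–11] have parameter bounds of the order of the dimension. Lower bounds have been obtained from vertices [9], from the rank of a homogeneous cone [12] and from cross-ratios [13]; see [14, 15] for recent progress on power and $p$-norm cones. We know of no earlier result that decides finiteness for (1).

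Our lower bound applies Lindeberg's replacement method [16] to the barrier Lagrangian dual function of [1, 2]. Permutation symmetry was used to obstruct smooth approximation in Hilbert space by Nemirovskii and Semenov [17]. Koehler and Sohn [18] use self-concordant barriers in the opposite direction, to prove universality. Our upper bound uses Whitney's approximation technique, the log-Laplace transform as in [10], and partial maximization of a convex–concave function as in [19]. Its main feature is a smoothing whose cost at an eigenvalue $u$ is proportional to $\psi(u)+1/k$. The constraint itself then bounds the total cost.

Throughout, $\|\cdot\|_p$ is the Schatten norm and $1/\infty=0$. The letter $C$ denotes absolute constants that may change from line to line. We write $a\asymp b$ when $a\le Cb$ and $b\le Ca$. For an interval $I$, $|I|$ is its length and $3I$ is the concentric interval of triple length.

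Section 2 states the main theorem, and Section 3 proves the lower bound. Section 4 constructs a scalar smoothing, which Section 5 turns into a barrier. Section 6 works out examples, and Section 7 lists open questions.

## 2 The barrier parameter of a trace domain

**Assumption 2.1** *The function $\psi:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and finite near $0$. Moreover, $\psi(0)=0$ and $\psi(u)\to\infty$ as $|u|\to\infty$.*

We write $J$ for the interior of the domain of $\psi$.

**Definition 2.1** *A $\nu$-self-concordant barrier for a closed convex set $K$ in a Hilbert space is a convex $C^3$ function $F$ on $\operatorname{int}K\ne\emptyset$ that tends to infinity at boundary points and satisfies*

$$|\nabla^3F[H,H,H]|\le2\big(\nabla^2F[H,H]\big)^{3/2},\qquad |\nabla F[H]|^2\le\nu\,\nabla^2F[H,H].$$

*We let $\nu(K)$ be the infimum of such $\nu$, with $\nu(K)=\infty$ if there is no such barrier.*

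We use three facts from [9, Propositions 2.3.1, 2.3.2 and 2.3.6]:

- Parameters add under products and do not increase under restriction to an affine subspace meeting the interior.
- $\nabla F(x)[y-x]\le\nu$ for all $y\in K$.
- Every barrier for a $d$-dimensional cube has $\nu\ge d$.

Put
$$S(z,d):=\psi(z+3d)+3\psi(z-d).$$
The function $S(z,\cdot)$ is convex and is minimized at $0$. It is even when $\psi$ is quadratic.

**Definition 2.2** *For $t>0$, $\kappa(t)$ is the least $\epsilon\in[0,1]$ such that*

$$S\big(z,-(1-\epsilon)d\big)\le S(z,d)\quad\text{for all }z,d\in\mathbb R\text{ with }S(z,d)\le t. \tag{2}$$

*We put $N_k(\psi):=1+\sup m\,\kappa(1/m)^3$, where $m$ ranges over the positive integers $m\le k$.*

The least $\epsilon$ exists by lower semicontinuity. Every larger $\epsilon\le1$ also satisfies (2), and $\kappa$ is nondecreasing.

**Theorem 2.1** *Under Assumption 2.1, for every positive integer $s$ and every $1\le k\le\infty$,*

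$$\nu\big(K_k(\psi)^s\big)\asymp s\,N_k(\psi).$$

*In particular, $\nu(K_\infty(\psi))$ is finite if and only if $\kappa(t)=O(t^{1/3})$ as $t\to0$.*

## 3 Barrier Lagrangian dual and the lower bound

Let $F$ be a $\nu$-self-concordant barrier for a compact convex set $K$ in a Euclidean space. For $r>0$, define

$$\eta(r,\lambda):=\max_x\Big\{\lambda^{\mathsf T}x-\tfrac12|x|^2-rF(x)\Big\}.$$

Without the barrier term, the maximum over $K$ is $\eta(0,\lambda):=\frac12|\lambda|^2-\frac12\operatorname{dist}(\lambda,K)^2$. The next lemma is a Richardson extrapolation in $r$.

**Lemma 3.1** *The function $\phi:=2\eta(r,\cdot)-\eta(2r,\cdot)$ satisfies*

$$0\le\eta(0,\cdot)-\phi\le2\nu r,\qquad|\nabla^3\phi[d,d,d]|\le r^{-1/2}|d|^3.$$

*Proof:* Let $x$ be the maximizer in $\eta(r,\lambda)$, so that $\lambda-x=r\nabla F(x)$. Differentiation gives $\nabla^3_\lambda\eta[d,d,d]=-r\nabla^3F[\bar d,\bar d,\bar d]$, where $\bar d=(I+r\nabla^2F)^{-1}d$. Since $a/(1+a)^2\le1/4$ for $a\ge0$, we have $r\nabla^2F[\bar d,\bar d]\le|d|^2/4$. Hence $|\nabla_\lambda^3\eta[d,d,d]|\le|d|^3/(4\sqrt r)$, which gives the second bound.

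Next, $\eta-r\,\partial_r\eta=\lambda^{\mathsf T}x-\frac12|x|^2$. By concavity and $\nabla F(x)[y-x]\le\nu$, this number lies in $[\eta(0,\lambda)-\nu r,\ \eta(0,\lambda)]$. Finally,

$$\phi=\int_r^{2r}\big(\eta(\rho,\cdot)-\rho\,\partial_\rho\eta(\rho,\cdot)\big)\,\frac{2r}{\rho^2}\,d\rho,$$

and the weight has integral one. This gives the first bound. □

The following bound applies to every permutation-invariant convex body, whether or not it is defined by a trace. Let $\mathbf 1$ be the all-ones vector, and let $v\in\mathbb R^{4m}$ consist of $m$ copies of $(3,-1,-1,-1)$.

**Theorem 3.1** *Let $K\subset\mathbb R^{4m}$ be compact, convex and permutation-invariant, with $z\mathbf 1\in\operatorname{int}K$. Put $a_\pm:=\max\{a:z\mathbf 1\pm av\in K\}$ and $\epsilon:=1-\min(a_+,a_-)/\max(a_+,a_-)$. Then $\nu(K^s)\ge sm\epsilon^3/125$.*

*Proof:* Assume $\epsilon>0$. After translating and scaling, $z=0$ and $\max(a_+,a_-)=1$. Let $K_0$ be the section of $K$ by the zero-sum hyperplane. Restrict a $\nu$-self-concordant barrier for $K^s$ to $K_0^s$, and form $\eta$ and $\phi$ for this restriction.

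The projection of $\pm2v$ onto $K_0$ has zero sum and is fixed by every permutation fixing $v$. It is therefore a multiple of $v$, and
$$\operatorname{dist}(\pm2v,K_0)^2=12m(2-a_\pm)^2.$$
Let $Y$ consist of $sm$ independent blocks, each uniform on the four permutations of $(3,-1,-1,-1)$. Each scenario component of $Y$ is a permutation of $v$. Consequently,

$$\big|\mathbb E\,\eta(0,2Y)-\mathbb E\,\eta(0,-2Y)\big|=6sm\big((1+\epsilon)^2-1\big)\ge12sm\epsilon.$$

Now change the signs of the blocks of $2Y$ one at a time. Each block has zero sum, mean zero and norm $\sqrt{48}$, and it has the same covariance as its negative. By Taylor's formula, each change alters $\mathbb E\phi$ by at most $\frac26\,48^{3/2}r^{-1/2}\le111r^{-1/2}$. Lemma 3.1 yields

$$12sm\epsilon\le2\nu r+111\,sm\,r^{-1/2}.$$

Taking $r=400/\epsilon^2$ proves the claim. □

*Proof of the lower bound in Theorem 2.1:* If $K_\infty(\psi)$ has interior points, then $\mathbb S^k$ meets that interior for all large $k$. By restriction, it suffices to treat finite $k$. Keeping one diagonal entry per scenario gives a cube, so $\nu(K_k(\psi)^s)\ge s$. It remains to prove $\nu(K_k(\psi)^s)\ge sm\kappa(1/m)^3/C$ for $8\le m\le k$.

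If every finite value of $\psi$ is at most $2/m$, keeping $\lfloor m/2\rfloor$ diagonal entries per scenario gives a cube, and we are done. Otherwise $\psi$ takes every value in $[0,2/m]$ on $J$.

Let $0\le\epsilon<\kappa(1/m)$. By Definition 2.2, there are $z$, $d$ and $t<2/m$ such that

$$S(z,d)<t<S\big(z,-(1-\epsilon)d\big).$$

Here $d\neq0$, so $z\in J$, and $4\psi(z)<t$. Put $m'=\lfloor m/8\rfloor$ and choose $u_0\in J$ with $(m-4m')\psi(u_0)=1-m't$.

Consider diagonal matrices with $4m'$ free entries, $m-4m'$ entries equal to $u_0$, and zeros elsewhere. This section of $K_k(\psi)$ is $\{x\in\mathbb R^{4m'}:\sum_i\psi(x_i)\le m't\}$, and it meets the interior at $z\mathbf 1$. One of its numbers $a_\pm$ is at least $|d|$, and the other is less than $(1-\epsilon)|d|$. Theorem 3.1 gives the lower bound $sm'\epsilon^3/125$. Letting $\epsilon\uparrow\kappa(1/m)$ finishes the argument. □

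## 4 A smoothing with summable errors

In Sections 4 and 5 we assume that $M:=2N_k(\psi)$ is finite. Then

$$\kappa(t)^3\le M(t+1/k)\qquad\text{for all }t>0. \tag{3}$$

For $t\le1$, this follows by taking $m=\min(k,\lfloor1/t\rfloor)$ in Definition 2.2. For $t>1$ it is trivial. Put

$$E(u):=M\big(\psi(u)+1/k\big),\qquad D:=\tau\,\partial/\partial\tau.$$

The eigenvalues $\mu_i$ of any $X\in K_k(\psi)$ satisfy $\sum_iE(\mu_i)\le2M$.

**Theorem 4.1** *There are $\tau_0\le CM$ and a smooth function $g$ on $J\times(\tau_0,\infty)$ with $g_{uu}>0$ such that $w:=g_{uu}^{-1/2}$ and $\gamma:=g-Dg$ satisfy*

$$|g_{uuu}|\le Cw^{-3},\qquad|\gamma_{uu}|\le Cw^{-2}, \tag{4}$$

$$w^2\big(\gamma_u^2+(D\gamma_u)^2\big)+|D\gamma|+|D^2\gamma|+|Dg-\tau\psi|\le CE(u). \tag{5}$$

*The function $g(\cdot,\tau)$ tends to infinity at the finite endpoints of $J$. If $k=\infty$, there is $a>0$ such that $\psi(u)=au^2+O(|u|^{8/3})$, and $g(u,\tau)=\tau au^2$ for $u$ near $0$, locally uniformly in $\tau$.*

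We use one smoothing where $E$ is bounded below and another where $E$ is small. The first is

$$G(u,\tau):=\ln\int_{\mathbb R}\exp\big(yu-\tau\psi^*(y/\tau)\big)\,dy,\qquad W:=G_{uu}^{-1/2},$$

where $\psi^*$ is the convex conjugate. We write $\Delta(u,h):=\psi(u+h)+\psi(u-h)-2\psi(u)$.

**Lemma 4.1** *The function $G$ is smooth on $J\times(0,\infty)$ and tends to infinity at the finite endpoints of $J$. If $\ell$ is a supporting line of $\psi$ at $u$, then at $(u,\tau)$*

$$|\partial_u^iD^j(G-\tau\ell)|\le CW^{-i}\quad(1\le i+j\le3),\qquad|G-\tau\psi+\ln W|\le C. \tag{6}$$

*If $\tau\Delta(u,h)=\sigma\in(0,1]$ with $h>0$, then $h/C\le W\le Ch/\sigma$.*

*Proof:* Let $\varphi(a):=\tau(\psi-\ell)(u+a)$ and $\omega:=\varphi^*$. Both functions are nonnegative and vanish at $0$. A change of variables gives

$$(G-\tau\ell)\big(u+a,(1+b)\tau\big)=\ln(1+b)+\ln\int e^{(1+b)(a\xi-\omega(\xi))}\,d\xi. \tag{7}$$

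The length $\Lambda$ of $\{\omega\le1\}$ is finite because $u\in J$, and positive because $\psi$ is not affine. Convexity gives $\omega(\xi)\ge|\xi|/\Lambda$ for $|\xi|>\Lambda$. Hence $\int e^{-\omega}\asymp\Lambda$.

Under the probability density proportional to $e^{-\omega}$, all joint moments of $(\xi/\Lambda,\omega)$ of order at most three are therefore bounded by $C$. This density is at most $C/\Lambda$, so $W^{-2}=\operatorname{Var}\xi\asymp\Lambda^2$. The derivatives of (7) in $(\Lambda a,b)$ at the origin are polynomials in these moments. This proves (6).

Suppose $\varphi(h)+\varphi(-h)=\sigma$. Then $\omega(\xi)\le1$ forces $|\xi|\le2/h$. If, say, $\varphi(h)\ge\sigma/2$, convexity gives $\omega(\sigma/(2h))\le1$. Thus $\sigma/(2h)\le\Lambda\le4/h$.

Finally, at a finite right endpoint $u$ of $J$, the integrand defining $G$ is at least $1$ for all $y\ge0$. Fatou's lemma gives the blow-up. The left endpoint is symmetric. □

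The operators $1-D$ and $\partial_u^2$ annihilate $\tau\ell$. Hence the derivative bounds in (6) imply (4), and they imply (5) with right-hand side $C$. To gain the factor $E(u)$, we need regularity of $\psi$. Put $U_t:=\{\psi\le t\}$.

**Lemma 4.2** *Suppose $\epsilon:=\kappa(16t)\le1/10$, and let $I=[u-h,u+h]\subset U_t$ with $h>0$.*

*(i) For every affine $\ell\le\psi$, we have $\max_{3I}(\psi-\ell)\le16\max_I(\psi-\ell)$.*

*(ii) Every third difference of $\psi$ on four equally spaced points of $I$ is at most $16\epsilon\Delta(u,h)$ in absolute value. There is a polynomial $Q$ of degree at most two with $|\psi-Q|\le C\epsilon\Delta(u,h)$ on $I$.*

*(iii) The function $\psi$ is strictly convex on $U_t$ and equals $t$ at both endpoints.*

*Proof:* (i) Write $I=[z-d,z+3d]$. By (2), $S(z,-0.9d)\le S(z,d)$. Subtracting $4\ell(z)$ from both sides gives $(\psi-\ell)(z-2.7d)\le4\max_I(\psi-\ell)$. The same argument works on the other side. Thus dilating $I$ by the factor $1.85$ multiplies the maximum by at most $4$. The case $\ell=0$ shows that this step can be repeated once, and $1.85^2>3$.

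(ii) Let $\ell$ support $\psi$ at $u$. Then $\max_I(\psi-\ell)\le\Delta(u,h)$, so by (i), $\psi-\ell$ has Lipschitz constant at most $8\Delta(u,h)/h$ on $I$. The third difference on the points $z\pm d$, $z\pm3d$ of $I$ is $S(z,d)-S(z,-d)$. Since $|d|\le h/3$,

$$S(z,-d)\le S\big(z,-(1-\epsilon)d\big)+16\epsilon\Delta(u,h)\le S(z,d)+16\epsilon\Delta(u,h).$$

The same holds with $-d$ in place of $d$. The polynomial is supplied by Whitney's theorem [20]: on a compact interval, the uniform distance from a continuous function to the polynomials of degree at most two is at most $C$ times its largest absolute third difference.

(iii) By (i), $\psi$ is finite on $3U_t$, which gives the endpoint values. Suppose $\psi$ agrees with an affine $\ell$ on a nondegenerate subinterval of $U_t$, and let $I$ be the largest such subinterval. By (i), $\psi=\ell$ on $3I$, so $I=U_t$. As $0$ is an interior minimizer, $\ell=0$. Then $3U_t\subset U_t$, which is impossible. □

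*Proof of Theorem 4.1:* Let $\delta>0$ be a small absolute constant, fixed at the end of Step 2. The constants in Steps 1 and 2 do not depend on it. If $M/k>\delta$, then $E\ge\delta$ and $g=G$ works. Assume therefore that $\theta:=\delta/M\ge1/k$.

*Step 1: One parabola for all small scales.* For $0<t\le100\theta$, (3) gives $\kappa(16t)\le C\delta^{1/3}$. By Lemma 4.2, $\psi/t$ is within $C\delta^{1/3}$ of a quadratic on $U_t$. It has minimum $0$ and endpoint values $1$. In the affine coordinate $x_t$ that maps $U_t$ onto $[-1,1]$, this forces

$$\psi=t\big(x_t^2+O(\delta^{1/3})\big). \tag{8}$$

In particular, $|U_t|\le\frac32|U_{t/2}|$ for small $\delta$.

Let $t_j=100\theta\,2^{-j}$ for those $j\ge0$ with $t_j\ge1/k$. Lemma 4.2 and (3) give quadratics $P_j$ with $|\psi-P_j|\le CM^{1/3}t_j^{4/3}$ on $U_{t_j}$. A quadratic grows at most quadratically outside an interval. Hence, for $i\le j$,

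$$|P_{j+1}-P_j|\le C(9/4)^{j-i}M^{1/3}t_j^{4/3}\quad\text{on }U_{t_i}.$$

These bounds are summable in $j$ because $9/4<2^{4/3}$. Let $P$ be the last $P_j$, or their limit if $k=\infty$. Then $|\psi-P|\le CM^{1/3}t_i^{4/3}$ on each $U_{t_i}$, and so

$$|\psi-P|\le CE^{4/3}/M\quad\text{on }U_{100\theta}. \tag{9}$$

If $k=\infty$, (9) gives $P\asymp\psi$ there. Thus $P=au^2$ with $a>0$, and $\psi=au^2+O(|u|^{8/3})$.

*Step 2: Smoothing where $E$ is small.* Put $x:=10x_{100\theta}$, so that $\psi=\theta(x^2+O(\delta^{1/3}))$ for $|x|\le10$. On $\Omega:=\{(u,\tau):|x|<3,\ \tau>M/\delta\}$, define $\bar E$ and $h>0$ by

$$\bar E:=E(u)+(M/\tau)^3\le12\delta,\qquad\tau\Delta(u,h)=\bar E^{2/3}.$$

The required value of $\Delta$ is at most $\bar E/M\le12\theta$. So $h$ exists and is unique by Lemma 4.2(iii). On $I=[u-h,u+h]$ we have $\psi\le2\psi(u)+\Delta(u,h)\le3\bar E/M$. Lemma 4.2(ii) and (3) provide a quadratic $Q$ with

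$$\tau|\psi-Q|\le C\bar E\ \text{ on }I,\qquad\text{and hence}\qquad\tau h^2Q''=\bar E^{2/3}+O(\bar E). \tag{10}$$

Consider another point $(u',\tau')\in\Omega$ in the box $|u'-u|\le h/10$, $\frac12\le\tau'/\tau\le2$. Convexity gives $|\psi(u')-\psi(u)|\le0.3\bar E/M$, so $\bar E'\asymp\bar E$. By (10),

$$\tau\Delta(u',b)=\bar E^{2/3}\big(b^2/h^2+O(\delta^{1/3})\big)\qquad(0\le b\le h/2).$$

Together with the monotonicity of $\Delta(u',b)/b$, this gives $h'\asymp h$.

The scale $h$ is thus slowly varying, and the Whitney covering argument [21, Section 1.4] applies. It gives a locally finite smooth partition of unity $\{\chi_n\}$ on $\Omega$, subordinate to such boxes, with overlap at most $C$ and $|\partial_u^iD^j\chi_n|\le Ch^{-i}$ for $i+j\le3$.

Call $\{(u,\tau)\in\Omega:E(u)\le(M/\tau)^3\}$ the *core*. If box $n$ misses the core, let $Q_n$ be the quadratic in (10) for its center. If it meets the core, let $Q_n=P$. In the latter case $\bar E\le C(M/\tau)^3$ at the center, so $P$ also satisfies (10), by (9). Define

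$$g^0:=\tau\sum_n\chi_nQ_n.$$

Fix $(u,\tau)\in\Omega$ and its quadratic $Q$. Each $Q_n$ whose box contains this point differs from $Q$ by at most $C\bar E/\tau$ on an interval of length $\asymp h$ around $u$. The differences are quadratics, so their $i$-th derivatives at $u$ are at most $C\bar Eh^{-i}/\tau$. Therefore

$$|\partial_u^iD^j(g^0-\tau Q)|\le C\bar Eh^{-i}\qquad(i+j\le3). \tag{11}$$

For small $\delta$, (10) and (11) give $g^0_{uu}\asymp\bar E^{2/3}h^{-2}$, that is, $w\asymp h\bar E^{-1/3}$. They then give (4), and (5) with $\bar E$ in place of $E$.

Outside the core, $\bar E\le2E$. Near each point of the core, $g^0=\tau P$, so $\gamma$ vanishes identically there. At such a point, (9) gives $|Dg^0-\tau\psi|\le C(\tau/M)E^{4/3}\le CE$. Thus $g^0$ satisfies (4) and (5) on $\Omega$. We now fix $\delta$.

*Step 3: Joining the two smoothings.* Let $L:=|U_{100\theta}|/20$. Choose a smooth $\chi(u)\in[0,1]$ that equals $0$ for $|x|\le1$ and $1$ for $|x|\ge2$, with $|\chi^{(i)}|\le CL^{-i}$ for $i\le3$. Put

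$$g:=(1-\chi)g^0+\chi\,(G+\ln L).$$

We have $E\ge\delta/2$ for $|x|\ge1$, so only the region $1\le|x|\le2$ remains to be checked. There $\bar E\asymp1$, and $W\asymp h$ by Lemma 4.1.

In this region, (8) gives $\Delta(u,L)\ge\theta$. Iterating Lemma 4.2(i) gives $\Delta(u,3^{-j}L)\ge16^{-j}\theta/2$. Since $\Delta(u,h)\le1/\tau$, the ratio $h/L$ tends to zero as $\tau/M\to\infty$, at a rate independent of $\psi$ and $k$.

Let $\ell$ support $\psi$ at $u$. The quadratic $\tau(Q-\ell)$ is bounded by $C$ on $I$. By (6) and (11), the derivatives $\partial_u^iD^j$ of both $G-\tau\ell$ and $g^0-\tau\ell$ are therefore at most $Ch^{-i}$ for $1\le i+j\le3$. Also, $|G+\ln L-g^0|\le C+\ln(L/h)$ when $h\le L$.

Every term of $\partial_u^iD^jg$ in which a derivative falls on $\chi$ is consequently at most

$$C\,\frac hL\Big(1+\ln\frac Lh\Big)h^{-i}.$$

Let $\tau_0$ be a large enough absolute multiple of $M$. For $\tau>\tau_0$ we obtain $g_{uu}\asymp h^{-2}$, and $g$ satisfies the derivative bounds in (6) with $w$ in place of $W$. These give (4) and (5). The remaining assertions follow from Lemma 4.1 and from $g=\tau P$ on the part of the core with $|x|<1$. □

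## 5 Self-concordance

We first pass from scalars to matrices.

**Lemma 5.1** *Let $q$ be smooth on an open interval, with $q''>0$ and $|q'''|\le A(q'')^{3/2}$. On symmetric matrices with spectrum in that interval, $\Phi(X)=\operatorname{tr}q(X)$ satisfies $|\nabla^3\Phi[H,H,H]|\le A(\nabla^2\Phi[H,H])^{3/2}$.*

*Proof:* By scaling, take $A=2$, so that $w=(q'')^{-1/2}$ is $1$-Lipschitz. Let $p(a,b)$ and $p(a,b,c)$ be the first and second divided differences of $q'$. We claim that

$$p(a,b,c)^2\le p(a,b)\,p(b,c)\,p(a,c). \tag{12}$$

By symmetry and continuity, take $a<b<c$. Put $\alpha=b-a$, $\beta=c-b$, $R=1/p(a,b)$ and $T=1/p(b,c)$. By reflection, assume $R\ge T$. Then (12) reads

$$(R-T)^2-(\alpha+\beta)(\alpha T+\beta R)\le0. \tag{13}$$

Let $w_0=\max(w(b),\beta)$. Integrating $w^{-2}$ and using the Lipschitz bound gives

$$w_0(w_0-\beta)\le T\le R\le w_0(w_0+\alpha).$$

The left side of (13) is convex on this triangle. It is nonpositive at the two vertices with $R=T$ and vanishes at the third. This proves (12).

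In an eigenbasis of $X$, the Daleckii–Krein formulas [22] give

$$\nabla^2\Phi[H,H]=\sum_{i,j}p(\mu_i,\mu_j)H_{ij}^2,\qquad\nabla^3\Phi[H,H,H]=2\sum_{i,j,l}p(\mu_i,\mu_j,\mu_l)H_{ij}H_{jl}H_{li}. \tag{14}$$

Let $B_{ij}=p(\mu_i,\mu_j)^{1/2}|H_{ij}|$. By (12), the third derivative is at most $2\operatorname{tr}B^3\le2\|B\|_2^3$ in absolute value, and $\|B\|_2^2$ is the second derivative. □

**Theorem 5.1** *Let $g$ be as in Theorem 4.1. For sufficiently large absolute constants $C_1$ and $C_2$, put $N=C_1M$ and*

$$F(X):=\max_{\tau>\tau_0}\big\{\operatorname{tr}g(X,\tau)-\tau+N\ln\tau\big\}.$$

*Then $C_2F$ is a self-concordant barrier for $K_k(\psi)$ with parameter at most $CM$.*

*Proof:* The interior of $K_k(\psi)$ consists of the $X$ with spectrum in $J$ and $\operatorname{tr}\psi(X)<1$. For $k=\infty$, this uses $\psi(u)=O(u^2)$, which makes $\operatorname{tr}\psi$ finite and continuous on the operators with spectrum in $J$.

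Let $\Phi(X,\tau)=\operatorname{tr}g(X,\tau)$. This function is smooth, also when $k=\infty$. Indeed, in that case we may locally write $g=u^2q(u,\tau)$, with $q$ smooth and compactly supported in $u$. Fourier inversion gives

$$\Phi=\int\hat q(\xi,\tau)\operatorname{tr}\big(X^2e^{\mathrm i\xi X}\big)\,d\xi.$$

The map $X\mapsto X^2$ is smooth into the trace class, and the $j$-th derivative of $e^{\mathrm i\xi X}$ has norm at most $|\xi|^j$ by Duhamel's formula. We may therefore differentiate under the integral.

Put $\|H\|_*^2:=\Phi_{XX}[H,H]$. On the interior of $K_k(\psi)$, we claim

$$\begin{aligned}
|\tau^2\Phi_{\tau\tau}|+|\tau^3\Phi_{\tau\tau\tau}|+|\tau\Phi_\tau-\tau\operatorname{tr}\psi(X)|&\le CM,\\
|\Phi_X[H]-\tau\Phi_{X\tau}[H]|+|\tau^2\Phi_{X\tau\tau}[H]|&\le C\sqrt M\,\|H\|_*,\\
|\tau\Phi_{XX\tau}[H,H]|\le C\|H\|_*^2,\qquad|\Phi_{XXX}[H,H,H]|&\le C\|H\|_*^3.
\end{aligned}\tag{15}$$

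By density, it suffices to consider finite matrices $X$ and $H$. The first line follows from (5) and $\sum_iE(\mu_i)\le2M$, because $\tau^2g_{\tau\tau}=-D\gamma$ and $\tau^3g_{\tau\tau\tau}=(2-D)D\gamma$.

The two expressions in the second line are $\sum_i\gamma_u(\mu_i)H_{ii}$ and $-\sum_iD\gamma_u(\mu_i)H_{ii}$. By (14), $\sum_iH_{ii}^2/w(\mu_i)^2\le\|H\|_*^2$, so Cauchy–Schwarz and (5) apply.

For the third line, (4) gives $|Dg_{uu}|\le Cg_{uu}$. This inequality passes to the averages $p(\mu_i,\mu_j)$ of $g_{uu}$ in (14). The last bound is Lemma 5.1.

Let $\mathcal L:=\Phi-\tau+N\ln\tau$. For large $C_1$, (15) gives

$$N/2\le-\tau^2\mathcal L_{\tau\tau}\le2N,\qquad\tau\mathcal L_\tau=N-\tau\big(1-\operatorname{tr}\psi(X)\big)+O(M). \tag{16}$$

Thus $\mathcal L_\tau$ is positive at $2\tau_0$ and negative for large $\tau$. The maximizer $\tau(X)$ is unique and smooth.

Let $\dot\tau$ be its derivative along $H$, and put $b=\dot\tau/\tau$. Differentiating $\mathcal L_\tau=0$ gives $\Phi_{X\tau}[H]=-\mathcal L_{\tau\tau}\dot\tau$. It follows that

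$$\nabla^2F[H,H]=\|H\|_*^2-\tau^2\mathcal L_{\tau\tau}b^2\ge\|H\|_*^2+Nb^2/2.$$

The same two identities cancel all higher derivatives of $\tau(X)$ in $\nabla^3F$. Hence $\nabla^3F[H,H,H]$ is the third derivative of $\mathcal L$ along $(H,\dot\tau)$. By (15),

$$|\nabla^3F[H,H,H]|\le C\big(\|H\|_*^3+\|H\|_*^2|b|+\sqrt M\|H\|_*b^2+N|b|^3\big)\le C\big(\nabla^2F[H,H]\big)^{3/2},$$

$$|\nabla F[H]|=|\Phi_X[H]|\le C\sqrt M\|H\|_*+2N|b|\le C\sqrt M\big(\nabla^2F[H,H]\big)^{1/2}.$$

A constant multiple of $F$ therefore satisfies both inequalities of Definition 2.1 with $\nu\le CM$.

It remains to prove the blow-up. Integrating (16) from $\tau_1=2\tau_0$ gives, for every $\tau\ge\tau_1$,

$$F(X)\ge\mathcal L(X,\tau_1)+\tfrac N2\ln(\tau/\tau_1)-\tau\big(1-\operatorname{tr}\psi(X)\big).$$

The function $g(\cdot,\tau_1)$ lies above its tangent at $0$, and this tangent is zero when $k=\infty$. So $\mathcal L(\cdot,\tau_1)$ is bounded below on bounded sets, and it tends to infinity if an eigenvalue approaches a finite endpoint of $J$. At any other boundary point, $\operatorname{tr}\psi(X)\to1$. Since $\tau$ is arbitrary, $F\to\infty$ there as well. □

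Summing this barrier over the scenarios proves the upper bound in Theorem 2.1. The last assertion of that theorem follows from the monotonicity of $\kappa$.

## 6 Examples and the critical exponent

In this section, implied constants may depend on the fixed function $\psi$, but not on $s$, $k$ or $\rho$.

**Lemma 6.1** *If $\psi$ is $C^2$ near $0$ and $\psi''(u)=a+O(|u|^\alpha)$ with $a,\alpha>0$, then $\kappa(t)=O(t^{\alpha/2})$.*

*Proof:* For small $t$, the condition $S(z,d)\le t$ forces $|z|+|d|=O(\sqrt t)$. Taylor's formula gives $S(z,d')-4\psi(z)=6d'^2(a+O(t^{\alpha/2}))$ for $|d'|\le|d|$. So (2) holds with $\epsilon=O(t^{\alpha/2})$. □

Thus, with $a>0$, the condition $\psi''(u)=a+O(|u|^{2/3})$ is sufficient for a finite parameter in infinite dimensions. Away from the origin, $\psi$ may have corners, affine pieces and infinite values. Conversely, Theorems 2.1 and 4.1 show that $\psi(u)=\frac a2u^2+O(|u|^{8/3})$ for some $a>0$ is necessary.

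**Theorem 6.1** *Let $p>2$, $b>0$ and $\psi(u)=u^2+b|u|^p$. For $1\le k\le\infty$,*

$$\nu\big(K_k(\psi)^s\big)\asymp\begin{cases}s\,k^{(8-3p)/2},&2<p<8/3,\\ s,&p\ge8/3.\end{cases}$$

*Proof:* Lemma 6.1 gives $\kappa(t)=O(t^{(p-2)/2})$. The third difference of $\psi$ on $0,d,2d,3d$ is a fixed positive multiple of $d^p$. Apply Lemma 4.2(ii) with $I=[0,3d]$ and $t=\psi(3d)\asymp d^2$, for small $d>0$. This gives $\kappa(t)\asymp t^{(p-2)/2}$ for small $t$. Hence $m\kappa(1/m)^3\asymp m^{(8-3p)/2}$, and Theorem 2.1 applies. □

These domains lie between the Hilbert–Schmidt balls of radii $(1+b)^{-1/2}$ and $1$. Domains with no finite parameter therefore occur arbitrarily close to the unit ball, whose parameter is $1$.

**Theorem 6.2** *Let $\psi$ satisfy Assumption 2.1 and the hypothesis of Lemma 6.1 with $\alpha=2/3$. Suppose that $\psi$ is not a quadratic polynomial on all of $\mathbb R$. For $\rho>0$ and $1\le k\le\infty$,*

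$$\nu\big(K_k(\psi/\rho)^s\big)\asymp s\big(1+\min(k,\rho)\big).$$

*Proof:* The modulus of $\psi/\rho$ is $\kappa(\rho t)$. By Lemma 6.1, $\kappa(t)^3=O(\min(1,t))$, so $m\kappa(\rho/m)^3=O(\min(m,\rho))$.

If $\kappa$ vanished identically, Lemma 4.2 would make $\psi$ a quadratic on $\mathbb R$. So $\kappa(t_0)>0$ for some $t_0$. For $\rho\ge t_0$, the choice $m=\min(k,\lfloor\rho/t_0\rfloor)$ gives the lower bound. For smaller $\rho$, the bound $N_k\ge1$ suffices. □

The choice $\psi(u)=u-\ln(1+u)$ gives $\operatorname{tr}\psi(X)=-\ln\det_2(I+X)$, where $\det_2$ is the regularized determinant [23]. This quantity is twice the relative entropy of a centered Gaussian law with covariance $I+X$ with respect to the law with covariance $I$. Table 6.1 lists this domain with the other examples.

Table 6.1: Order of the optimal barrier parameter for $s$ scenarios.

| Constraint in each scenario | Matrices of order $k$ | Hilbert–Schmidt operators |
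|---|---|---|
| $I+X\succ0,\ \ln\det_2(I+X)\ge-\rho$ | $s(1+\min(k,\rho))$ | $s(1+\rho)$ |
| $I+X\succeq0,\ \lVert X\rVert_2^2\le\rho$ | $s(1+\min(k,\rho))$ | $s(1+\rho)$ |
| $\lVert X\rVert_2^2+\lVert X\rVert_p^p\le1,\ p\ge8/3$ | $s$ | $s$ |
| $\lVert X\rVert_2^2+\lVert X\rVert_p^p\le1,\ 2<p<8/3$ | $sk^{(8-3p)/2}$ | $\infty$ |

## 7 Concluding remarks and future research

For trace domains satisfying Assumption 2.1, the parameter $sk$ that governs the analysis in [2] can be replaced by a constant multiple of $sN_k(\psi)$, and by nothing of smaller order. The dependence on $k$ disappears exactly when $\kappa(t)=O(t^{1/3})$. The linear dependence on $s$ cannot be removed, even by a barrier that is not separable into scenarios.

These statements concern barrier parameters. They are not lower bounds on the running time of arbitrary algorithms, and we have not estimated the cost of evaluating the barrier in Theorem 5.1.

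Two questions remain. The first is whether a barrier of optimal order has a simple closed form for $8/3\le p<3$. The second concerns domains defined by a strongly convex spectral function that is not a trace. Theorem 3.1 still applies to them, but we do not know whether a Hessian that is Hölder continuous with exponent $2/3$ guarantees a finite parameter.
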